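# A Logarithmic Minimax Rate for Sparse Censored Median Regression When Censoring Depends on Many Independent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse censored median regression is often fitted as though censoring were unrelated to the covariates. We ask how well any procedure can do when the censoring time instead follows an accelerated failure time model whose coefficient vector is small but need not be sparse. We assume independent, bounded and standardized covariates, a fixed number of nonzero regression coefficients, sufficient follow-up, and bounds on the densities and left tails of the two error terms. For $n$ subjects and $p\ge n\log n$ covariates, we show that the minimax estimation error has exact order $\min\{1,\log(p/n)/\log n\}$. The signal strength needed for variable selection has the same order. The lower bound holds even if the covariate distribution is known and only one specified coefficient can be nonzero. In particular, when $p\ge n^{1+a}$ for some $a>0$, an arbitrarily small fixed departure from independent censoring rules out uniform consistency. The hardest departures are weak: when the dependence is bounded away from zero and spread over many covariates, a much faster rate is attainable.

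## 1. Introduction

Median regression is a common alternative to the accelerated failure time (AFT) model when the errors of a survival model are heteroscedastic. It assumes that

$$\log T=\theta_0'X+\varepsilon,\qquad X=(1,Z')',\quad \theta_0=(\alpha_0,\beta_0')',\tag{1}$$

where $T$ is the failure time, $Z$ contains $p$ covariates, and $\varepsilon$ has conditional median zero. Ying et al. (1995) developed an estimator for censoring times $C$ that are independent of $(T,Z)$. Under the same assumption and with $p$ fixed, Shows et al. (2010) combined inverse censoring weights with the adaptive LASSO, and studied root-$n$ consistency and selection consistency. They applied their method, after screening, to 7,399 genes measured on 240 patients. They also reported a sensitivity analysis based on

$$C=\exp(\xi'Z)\,C^*,\qquad C^*\text{ independent of }(T,Z).\tag{2}$$

With eight covariates and a single censoring coefficient of 0.1 or 0.2, selection remained accurate. These two studies raise the question of whether any method can tolerate a small $\xi$ when $p$ is much larger than $n$.

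Covariate-dependent censoring has been handled in several ways. Wang and Wang (2009) and Leng and Tong (2013) smoothed over a low dimensional covariate. In high dimensions, Zheng et al. (2018) and He et al. (2022) assumed a linear model over a whole range of quantiles, and Müller and van de Geer (2016) assumed that every censoring value is recorded. These results do not cover (1) and (2) with $p>n$. The impossibility result of Robins and Ritov (1997) does not settle the question either, since it allows an arbitrary missingness mechanism, whereas (2) is a correctly specified linear model.

The closest results concern linear regression with dense coefficients. Verzelen and Gassiat (2018) showed that the explained variance cannot be estimated consistently when $p\ge n^{1+a}$ and the covariance of $Z$ is unknown. Kong and Valiant (2018) studied the sample size needed for a given accuracy in that problem. The obstacle there is the unknown covariance, and $p=o(n^2)$ suffices once it is known. For missing data, Celentano and Wainwright (2023) and Chen et al. (2024) obtained consistent estimators with $p$ proportional to $n$ by modelling both the outcome and the missingness.

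In this paper we find the minimax rate for (1) and (2) when $p\ge n\log n$, the sparsity of $\beta_0$ is fixed, the covariates are independent and bounded, and the errors satisfy density, tail and follow-up conditions. The rate is $\min\{1,\log(p/n)/\log n\}$, whereas $(\log p/n)^{1/2}$ is attainable when $\xi=0$. Knowing the covariate distribution does not improve it. We are not aware of an earlier lower bound or rate for this model.

Section 2 states the results. Section 3 constructs an estimator that attains the rate, and Section 4 describes the example behind the lower bound. Section 5 contains concluding remarks. The regularity conditions and proofs are in the Appendix.

## 2. Sparse censored median regression with AFT censoring

### 2.1 The model

We observe $n$ independent copies of $O=(Y,\delta,Z)$, where $Y=\log\min(T,C)$ and $\delta=I(T\le C)$. Put $U=\xi'Z$ and $\eta=\log C^*$. The survival function $G$ and density $g$ of $\eta$ are unknown, as is the conditional distribution of $\varepsilon$. Vector norms are Euclidean unless marked otherwise.

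Fix $A\ge1$, an integer $q\ge1$, a number $\rho\in(0,1]$, and a constant $B$ that is sufficiently large in terms of $(A,q)$. Let $\mathcal P$ be the class of models (1) and (2) satisfying Conditions 1–4 of the Appendix. In brief, these require the following.

- The covariates are independent, standardized and bounded by $A$.
- The parameter lies in $\Theta=\{\theta:\|\theta\|\le A,\ \beta\text{ has at most }q\text{ nonzero entries}\}$, and $\|\xi\|\le\rho$.
- The error has a bounded density that is bounded below near zero, and its left tail decays exponentially.
- The density of $C^*$ is bounded, and bounded below near zero.
- Follow-up extends a fixed distance beyond the conditional medians.

No sparsity is imposed on $\xi$.

### 2.2 The minimax rate

Throughout, $p=p_n\ge n\log n$, $n$ is sufficiently large, and

$$r_n=\min\left\{1,\ \frac{\log(p/n)}{\log n}\right\}.$$

The positive constants $c,c_*,c^*$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(A,B,q,\rho)$.

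**Theorem 1 (Upper bound).** *For every model in $\mathcal P$, the estimator $\hat\theta\in\Theta$ of Section 3 satisfies*

$$P\big(\|\hat\theta-\theta_0\|>c^*r_n\big)\le n^{-1/2}.$$

*Hence, if all nonzero entries of $\beta_0$ exceed $2c^*r_n$ in absolute value, $\{j:|\hat\beta_j|>c^*r_n\}$ is the true support with probability at least $1-n^{-1/2}$.*

**Theorem 2 (Lower bound).** *For each $n$, fix any covariate distribution satisfying Condition 1. There are $b_n\ge c_*r_n$ and sets $\mathcal P_0,\mathcal P_1\subset\mathcal P$ of models with that covariate distribution such that:*

*(i) $\beta_0=0$ on $\mathcal P_0$, and $\beta_0=(b_n,0,\dots,0)'$ on $\mathcal P_1$;*

*(ii) $\xi_1=0$ and $\|\xi\|\le\min(\rho,\sqrt{r_n})$ on both sets;*

*(iii) for every test of $\mathcal P_0$ against $\mathcal P_1$, the two maximal error probabilities sum to at least $1-o(1)$.*

Any estimator $\tilde\theta$ gives the test $I(\tilde\beta_1>b_n/2)$. The two theorems therefore imply

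$$\inf_{\tilde\theta}\ \sup_{\mathcal P}\ E\|\tilde\theta-\theta_0\|\ \asymp\ r_n .\tag{3}$$

For $p\ge n\log n$, uniform consistency over $\mathcal P$ is thus possible exactly when $\log p/\log n\to1$. If $p\ge n^{1+a}$, a coefficient bounded away from zero can be undetectable, however small the fixed bound $\rho$ is. This happens even though its position is known and its covariate does not affect censoring.

The hard examples have $\|\xi\|\le\sqrt{r_n}$. The next result shows that the problem is easier both without dependence and with strong, diffuse dependence.

**Theorem 3 (Two easier submodels).** *On each of the following subclasses of $\mathcal P$, some estimator $\tilde\theta$ satisfies the stated bound with probability at least $1-n^{-1/2}$.*

*(i) If $\xi=0$, then $\|\tilde\theta-\theta_0\|\lesssim\{(\log p)/n\}^{1/2}$.*

*(ii) If $\|\xi\|\ge\rho/2$ and $\|\xi\|_\infty\le(\log n)^{-3}$, then $\|\tilde\theta-\theta_0\|\lesssim\exp(-c/\sqrt{r_n})$.*

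## 3. Construction of the estimator

We estimate averages of smooth functions of $U$ without estimating the individual values $U_i$. We then give extra weight to subjects with large $U$, who are seldom censored before their median.

Several ingredients come from earlier work. Unbiased estimation of a polynomial approximation follows Lepski et al. (1999), Cai and Low (2011), and Kong and Valiant (2018). Band-limited kernels are standard in deconvolution (Stefanski and Carroll, 1990). Recovering an index from a covariance is an idea of Brillinger (1983), and the reweighting is a form of identification at infinity (Andrews and Schafgans, 1998).

Split the data into four parts of nearly equal size, one for each step below. Put

$$k=\left\lfloor \frac{c_1\log n}{\log(p/n)}\right\rfloor,\qquad t_0=-4B\log k,\qquad M=2A^2\sqrt q,$$

so that $|\theta'X|\le M$ on $\Theta$. The constant $c_1\le1/4$ is chosen in the Appendix. If $k$ is below a large constant $k_0$, or any quantity below is undefined, set $\hat\theta=0$. For a set $J$, the subscript $J$ on a vector means that its other coordinates are replaced by zero.

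### 3.1 The censoring index

Failures rarely hide very early censoring times, so we use those times to learn about $\xi$.

**Step 1.** For each $j$, let $\check\xi_j\in[-2,2]$ be a zero crossing of the nondecreasing function

$$x\mapsto\sum_i Z_{ij}(1-\delta_i)I(Y_i\le t_0+xZ_{ij}).$$

Let $J=\{j:|\check\xi_j|>k^{-2}\}$, and let $\hat\pi$ be the proportion of subjects with $\delta=0$ and $t_0-1<Y\le t_0$. Treating these quantities as fixed, define

$$v=-\hat\pi^{-1}E\{Z_{J^c}(1-\delta)\phi(Y)\},\qquad \phi(y)=\min\{1,(t_0-y)_+\}.\tag{4}$$

Put $V=v'Z$ and $\bar U=\check\xi_J'Z+V$. Replacing the expectation in (4) by a mean over any new block of data gives an unbiased estimator of $v$.

**Step 2.** Compute two such estimators $\hat v_1,\hat v_2$ from the two halves of the second part. Put

$$\sigma^2=(\hat v_1'\hat v_2)_++2/k,\qquad h=12A\sigma/\sqrt k.$$

### 3.2 Averages involving the index

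To estimate $EF(O,V)$ from one part of the data, divide that part into $\lceil\log^2n\rceil$ groups, each consisting of $k$ blocks of equal size. Within a group, use the first $k-1$ blocks to form independent estimators $\hat v_1,\dots,\hat v_{k-1}$ of $v$. Over the last block, average

$$\sum_{l=0}^{k-1}\frac{\partial_u^lF(O,0)}{l!}\prod_{i=1}^l\hat v_i'Z .\tag{5}$$

The estimate is the median of the group averages.

We apply this to smoothed functions. Let $W$ have density proportional to $\{\sin(x/4)/x\}^4$, and write $f_h(x)=Ef(x+hW)$ for bounded $f$. The variable $W$ has finite variance, and its characteristic function vanishes outside $[-1,1]$. Bernstein's inequality for band-limited functions gives

$$\|f_h^{(l)}\|_\infty\le h^{-l}\|f\|_\infty,\qquad l\ge0.\tag{6}$$

### 3.3 The estimating equation

**Step 3.** Take an equally spaced grid $x_0<x_1<\cdots$ from $-\log k$ to $2M+4$, with mesh between $1/(2k)$ and $1/k$. Let $\iota=I_{[0,\infty)}$. At each grid point, use Section 3.2 to estimate

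$$E\{(1-\delta)\iota_h(x-Y+\bar U)\}\quad\text{and}\quad 1-E\,\iota_h(x-Y+\bar U).$$

Call the estimates $\hat H^c(x)$ and $\hat H(x)$, and replace $\hat H$ by its running minimum. Set

$$\hat\Lambda(x_m)=\sum_{i<m}\frac{\hat H^c(x_{i+1})-\hat H^c(x_i)}{\hat H(x_i)},\qquad \hat G=\min(1,e^{-\hat\Lambda}).$$

Extend $\hat G$ as a step function, equal to one to the left of the grid.

**Step 4.** Let $a(x)=\min\{1,(2M+4-x)_+\}$. Take a $1/n$-net of $\Theta$, contained in $\Theta$, with $O(p^qn^{q+1})$ points. For each $\theta$ in the net, use Section 3.2 coordinatewise to compute an estimate $\hat\Psi(\theta)$ of

$$E\Big[e^{V/h}X\Big\{\tfrac12(a\hat G)_h(\theta'X-\bar U)-a_h(\theta'X-\bar U)I(Y>\theta'X)\Big\}\Big].\tag{7}$$

Let $\hat\theta$ minimize $\|\hat\Psi(\theta)\|_\infty$ over the net.

Expression (7) is a weighted and smoothed version of the estimating function of Ying et al. (1995), multiplied through by the censoring survival function as in De Backer et al. (2019).

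## 4. A least favourable example

In grouped survival data, it matters whether failures precede or follow censorings within each interval. The example creates the same ambiguity in continuous time, on a scale too short to be resolved when $U$ is unknown.

Let $K$ be a large integer, $\omega=bK$ and $\gamma=c_0/\omega$. Here $b$ is a large absolute constant and $c_0$ is a small one. With $L(x)=e^x/(1+e^x)$, define a hazard, survival function and density for $\eta$ by

$$\lambda_0(x)=L(x)\{1+\tfrac12\cos\omega x\},\qquad G_0(x)=e^{-\int_{-\infty}^x\lambda_0},\qquad g_0=\lambda_0G_0.$$

Let $\psi$ be the convolution of a fixed smooth density supported in $[-4,-3]$ with $K$ uniform densities on $[0,1/K]$. It is supported in $[-4,-2]$, and

$$\|\psi^{(j)}\|_\infty\lesssim(2K)^{(j-1)_+},\qquad 0\le j\le K+1.\tag{8}$$

Put $d(x)=-\gamma\psi(x)\cos\omega x$. Let $G_1$ and $g_1$ correspond to the hazard $\lambda_1=g_0/(G_0+d)$, and let $N=(G_0+d)/G_1$. Then

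$$NG_1=G_0+d,\qquad Ng_1=g_0.\tag{9}$$

The function $N$ equals one on $(-\infty,-4]$ and a constant $N_\infty$ on $[-2,\infty)$. We will show that $N_\infty-1\asymp1/K$.

Let $s(z)=3/4+z_1/(4A)$, and let $\bar u$ be the point of $[-1,1]$ nearest to $u$. Given $Z=z$ and $U=u$, consider the two survival functions for $\log T$,

$$S_0^*(t\mid z)=1-L\{t/s(z)\},\qquad S_1^*(t\mid z,u)=S_0^*(t\mid z)N(t-\bar u).$$

Their medians are $0$ and

$$m(z)=s(z)\log(2N_\infty-1),\tag{10}$$

respectively. Both are linear in $z$, and their slopes differ by order $1/K$.

Pair $S_j^*$ with $G_j$. For $|u|\le1$, (9) shows that the two densities of censored observations agree exactly. The two survival functions of $Y$ differ only by the rapidly oscillating term $S_0^*(t\mid z)d(t-u)$. In the Appendix we add an exponentially small correction that makes the difference orthogonal to all polynomials in $u$ of degree below $K$. Matching moments along a hidden direction is familiar from Diakonikolas et al. (2017). Here the correction must also preserve both conditional medians and the AFT form of the censoring.

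## 5. Discussion

The robustness to (2) observed by Shows et al. (2010) with eight covariates cannot hold uniformly over $\mathcal P$ when $p\ge n^{1+a}$. This conclusion applies to every choice of penalty, screening rule and censoring weights. For all $p\ge n\log n$, (3) gives the order of the best possible accuracy.

The estimator is meant to establish the rate, and we have not assessed it numerically. Its analysis uses independent covariates and an exponential left tail for the errors. The tail condition allows logistic, double exponential and extreme value errors, but excludes $t$ errors. We have not treated $p<n\log n$ or growing $q$. Uniform smoothness of $g$ might improve the rate when $r_n\to0$. When $p\ge n^{1+a}$, however, $K$ stays bounded, so the example uses only finitely many smooth censoring densities as $n$ varies.

## Appendix: Proof of Theorems

The class $\mathcal P$ is defined by (1), (2) and the following conditions.

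1. The coordinates of $Z$ are independent, with $EZ_j=0$, $EZ_j^2=1$ and $|Z_j|\le A$. Also $\theta_0\in\Theta$.

2. Given $Z$, the error has median zero and a density that is at most $B$ everywhere and at least $1/B$ on $[-1,1]$. For $t\ge0$, $P(\varepsilon\le-t\mid Z)\le Be^{-t/B}$.

3. We have $\|\xi\|\le\rho$, $g(t)\le B\min(1,e^t)$ for all $t$, and $g(t)\ge e^t/B$ for $t\le0$.

4. With $\tau=6A^2\sqrt q+6$, we have $P(\varepsilon>\tau\mid Z)\ge1/B$ and $G(\tau)\ge1/B$.

We repeatedly use Hoeffding's bound $E\exp(w'Z)\le\exp(A^2\|w\|^2/2)$.

### Proof of Theorem 1

If $k<k_0$, then $r_n$ is bounded below and $\hat\theta=0$ suffices. Assume $k\ge k_0$. Then $p\le n^{5/4}$ and $k\le\log n\le p/n$. At each step we condition on the earlier parts of the data and on the success of the earlier steps.

**(i) The index.** Conditional independence of $T$ and $C$, with Conditions 2 and 3, gives

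$$P(\delta=1,\ \log C\le t_0+2A\mid Z)\lesssim k^{-4}e^{t_0-U}.\tag{11}$$

Write $U_{-j}=U-\xi_jZ_j$. The function $x\mapsto E\{Z_jI(\log C\le t_0+xZ_j)\}$ vanishes at $\xi_j$. On $[-2,2]$ its derivative is

$$E\big[Z_j^2\,g\{t_0+(x-\xi_j)Z_j-U_{-j}\}\big]\gtrsim e^{t_0},$$

because $|U_{-j}|\le2$ with probability at least $3/4$, independently of $Z_j$. By (11), this function differs from the mean of the summand in Step 1 by $O(k^{-4}e^{t_0})$.

Since $e^{t_0}=k^{-4B}$, a sampling error of $n^{-1/3}$ is smaller than this difference. Apply Hoeffding's inequality at the two points at distance a large multiple of $k^{-4}$ from $\xi_j$, and use monotonicity. With probability $1-o(n^{-1/2})$,

$$\|\check\xi-\xi\|_\infty\lesssim k^{-4},\qquad \hat\pi/\pi=1+O(k^{-4}),$$

where $\pi=P(t_0-1<\log C\le t_0)\asymp e^{t_0}$. The second statement also follows from (11) and Hoeffding's inequality. Consequently

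$$|J|\le4k^4,\qquad\|\check\xi_J-\xi_J\|\lesssim k^{-2},\qquad\|\xi_{J^c}\|_\infty\le2k^{-2}.$$

Let $\Phi(u)=E\phi(u+\eta)$. Then $E\Phi'(U)=-\pi$, and $|\Phi''(u)|\le2Be^{t_0-u}$ almost everywhere. Expansion around $U_{-j}$ yields

$$E\{Z_j\phi(\log C)\}=-\pi\xi_j+O(e^{t_0}\xi_j^2).$$

By Bessel's inequality and (11), $\|E\{Z\delta\phi(\log C)\}\|\lesssim k^{-4}e^{t_0}$. Also $\sum_{j\notin J}\xi_j^4\le4k^{-4}$. Substituting in (4), we obtain

$$\|\check\xi_J+v-\xi\|\lesssim k^{-2},\qquad\|v\|_\infty\lesssim k^{-2}.\tag{12}$$

Every block contains at least $cn/\log^3n$ subjects. Thus every block estimator of $v$ has covariance at most $\nu I$, where $\nu=(\log n)^{O(1)}/n$. The variance of $\hat v_1'\hat v_2$ is at most $2\nu\|v\|^2+\nu^2p$. By Chebyshev's inequality, with probability $1-o(n^{-1/2})$,

$$\|v\|^2+1/k\le\sigma^2\le\|v\|^2+3/k,\qquad\text{and hence}\qquad 12/k\le h\lesssim k^{-1/2}.\tag{13}$$

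**(ii) The averages.** Suppose that $|\partial_u^lF(O,u)|\le2A(2/h)^le^{2|u|/h}$ for all $l\ge0$. By (6), this holds for every function used in Steps 3 and 4.

The expectation of (5) is that of the Taylor polynomial of $F(O,\cdot)$ evaluated at $V$. Using $y^k/k!\le e^{-2k}\exp(e^2y)$ for $y\ge0$, we bound the bias by

$$2Ae^{-2k}E\exp\{2(e^2+1)|V|/h\}\le4Ae^{-2k}\exp\{(e^2+1)^2k/72\}\le4Ae^{-k}.$$

For the variance, consider the average over $n_0$ subjects of $w(O)\prod_{i\le l}\hat v_i'Z$, where $|w|\le1$ and $l<k$. Let $\Sigma=\operatorname{Cov}(\hat v_1)$, and let $(\tilde Z,\tilde V)$ be an independent copy of $(Z,V)$. Separating equal and unequal pairs of subjects bounds the variance by

$$n_0^{-1}E(V^2+Z'\Sigma Z)^l+E\big|(V\tilde V+Z'\Sigma\tilde Z)^l-(V\tilde V)^l\big|.$$

Both $Z'\Sigma Z$ and $|Z'\Sigma\tilde Z|$ are at most $A^2\nu p$. Moreover, $E(Z'\Sigma\tilde Z)^2\le\nu^2p$ and $(EV^{4k})^{1/(2k)}\lesssim k$. By the mean value theorem and the Cauchy–Schwarz inequality, the last display is at most

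$$(n_0^{-1}+k\nu\sqrt p)\{O(k)+A^2\nu p\}^k .$$

The coefficients in (5) are at most $2Ak^k$, and $\log n\le p/n$. Each group average therefore has variance at most $(p/n)^{c_2k}n^{-1/2}$, for a constant $c_2\ge1$ that does not depend on $c_1$. Choose $c_1=1/(4c_2)$, so that this variance is at most $n^{-1/4}$. The median then has error

$$O(e^{-k}+n^{-1/8})=O(1/k),\tag{14}$$

except with probability at most $\exp\{-(\log^2n)/8\}$. Steps 3 and 4 use only polynomially many averages, so (14) holds for all of them with probability $1-o(n^{-1/2})$.

**(iii) The censoring distribution.** Put $\epsilon(x)=he^x+1/k$. If $|f|\le1$ and $|f'(x)|\lesssim e^x$, splitting according to whether $|hW|\le1$ gives

$$|f_h(x)-f(x)|\lesssim he^x+h^2\lesssim\epsilon(x).\tag{15}$$

Let $H(x)=P(Y-U>x)$ and $H^c(x)=P(Y-U\le x,\delta=0)$. The conditional density of $Y$ is at most $2B$, so $H$ is Lipschitz. For the same reason, (12) shows that replacing $\bar U$ by $U$ changes the expectations in Step 3 by $O(k^{-2})$. Since $(H^c)'\le g$, we have on the grid

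$$|\hat H^c(x)-H^c(x)|\lesssim\epsilon(x),\qquad|\hat H(x)-H(x)|\lesssim h.$$

Taking the running minimum preserves the second bound. Condition 4 and $P(U\le2)\ge3/4$ give $H(2M+4)\ge3/(4B^2)$. Hence $1/\hat H$ is monotone and bounded.

Because $\eta$ is independent of $\log T-U$, we have $-\log G(x)=\int_{-\infty}^x dH^c/H$. Summation by parts shows that replacing $\hat H^c$ by $H^c$ in $\hat\Lambda(x_m)$ costs $O\{\epsilon(x_m)\}$. Replacing $\hat H$ by $H$ then costs $O\{hH^c(x_m)\}=O(he^{x_m})$. The discretization and the omitted integral below $-\log k$ each cost $O(1/k)$. Thus $|\hat G-G|\lesssim\epsilon$ on $(-\infty,2M+4]$. Splitting again at $|hW|=1$ and using (15), we obtain, for all $x$,

$$|(a\hat G)_h(x)-(aG)(x)|+|a_h(x)-a(x)|\lesssim\epsilon(x).\tag{16}$$

**(iv) The effect of the weights.** Let $P_*$ be the law with density $e^{V/h}/\bar w$ relative to $P$, where $\bar w=Ee^{V/h}\ge1$. Under $P_*$ the covariates remain independent, and the conditional law of $(T,C)$ given $Z$ is unchanged.

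Coordinate $j$ is exponentially tilted by $v_j/h=O(1/k)$. Its variance stays in $[1/2,2]$ throughout the tilt, so $E_*Z_j$ lies between $v_j/(2h)$ and $2v_j/h$. In particular, $\|E_*Z\|\le2\sigma/h\le\sqrt k$. By (12) and Hoeffding's lemma,

$$E_*|\bar U-U|\lesssim1/k,\qquad E_*\bar U\ge\frac{\|v\|^2}{2h},\qquad E_*e^{-\bar U}\lesssim\exp\Big(-\frac{\|v\|^2}{2h}\Big).\tag{17}$$

If $\|v\|^2\le1/k$, then (13) gives $h\lesssim1/k$. Otherwise $\sigma^2\le4\|v\|^2$, and

$$h\exp\{-\|v\|^2/(2h)\}\le2h^2/\|v\|^2\lesssim1/k.$$

In both cases $E_*\epsilon(\theta'X-\bar U)\lesssim1/k$, uniformly on $\Theta$.

Let $\Delta=\theta-\theta_0$, let $F_\varepsilon$ be the conditional distribution function of the error, and define

$$\Psi(\theta)=E_*\big[X\,(aG)(\theta'X-U)\{F_\varepsilon(\Delta'X\mid Z)-\tfrac12\}\big].$$

We have $P(Y>\theta'X\mid Z)=G(\theta'X-U)\{1-F_\varepsilon(\Delta'X\mid Z)\}$. Since $a$ and $aG$ are Lipschitz, (14), (16) and (17) imply that, throughout the net,

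$$\|\hat\Psi(\theta)/\bar w-\Psi(\theta)\|_\infty\lesssim1/k.\tag{18}$$

**(v) Identification.** Let $S$ be the union of the supports of $\beta$ and $\beta_0$. Then $|S|\le2q$ and $|\xi_S'Z|\le M$. Under $P_*$, the variable $\xi_{S^c}'Z$ is independent of $Z_S$ and has variance at most 2. Its mean is at least $-1$, by (12), $\|E_*Z\|\le\sqrt k$ and $v_jE_*Z_j\ge0$. It is therefore at least $-3$ with probability at least $1/2$. On that event $\theta'X-U\le2M+3$, so $(aG)(\theta'X-U)\ge1/B$.

Condition 2 and $|\Delta'X|\le2M$ now give

$$\Delta'\Psi(\theta)\gtrsim E_*(\Delta'X)^2\gtrsim\|\Delta\|^2 .$$

The last inequality holds because the tilt changes the density of $Z_S$ by a factor $1+O(1/k)$. As $\Delta$ has at most $2q+1$ nonzero entries, $\|\Psi(\theta)\|_\infty\gtrsim\|\Delta\|$. The upper bound on the error density gives the reverse inequality. Comparing $\hat\theta$ with the net point nearest to $\theta_0$ in (18) yields $\|\hat\theta-\theta_0\|\lesssim1/k\lesssim r_n$. ∎

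### Proof of Theorem 2

Use the construction of Section 4 with

$$K=\lceil\max(K_0,\ \rho^{-2},\ 8/r_n)\rceil.$$

The constants $b$ and $c_0$ are chosen first, and then $K_0\ge50$ is taken sufficiently large. Give $\xi$ the prior under which $\xi_1=0$ and the other coordinates are independent centered normal variables with variance $1/\{64K(p-1)\}$.

Write $z_{-1}=(z_2,\dots,z_p)'$. Given $Z=z$, the index $U$ is normal with variance $\varsigma^2=\|z_{-1}\|^2/\{64K(p-1)\}$. Call $z$ *regular* if

$$1/(128K)\le\varsigma^2\le1/(32K).$$

By Hoeffding's inequality, $Z$ is regular except with probability $2e^{-cp}$.

**(i) Separation of the medians.** Integration by parts gives $G_0=(1-L)\{1+O(1/\omega)\}$. Since $\psi$ and $\psi'$ are bounded,

$$\log N_\infty=-\int\frac{\lambda_0d}{G_0+d}=\frac\gamma4\int\psi(x)e^x\,dx+O(\gamma/\omega)\asymp\frac1K .$$

Thus $m(z)\asymp1/K$, and the slope in (10) is $b_n=\log(2N_\infty-1)/(4A)\ge c_*r_n$. We also have

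$$N=1+O(\gamma),\qquad N'/N=d'/(G_0+d)=O(c_0),\tag{19}$$

with absolute constants.

**(ii) Approximate matching.** Fix a regular $z$ and suppress it from the notation. Let $\varphi$ be the centered normal density with variance $\varsigma^2$, and let $e_0,e_1,\dots$ be its orthonormal Hermite polynomials. Write $\|\cdot\|_\varphi$ for the norm in $L^2(\varphi)$, and $\Pi$ for the projection onto polynomials of degree below $K$. Define

$$D(t,u)=S_1^*G_1(t-u)-S_0^*G_0(t-u),\qquad D^c(t,u)=S_1^*g_1(t-u)-S_0^*g_0(t-u).$$

By (9), both vanish when $|t|\ge|u|+4$. For $|u|\le1$, they equal $S_0^*(t)d(t-u)$ and $0$, respectively. They and their first $t$-derivatives are $O(K)$ everywhere.

Put $y=\max(1,|t|-4)$. A function of $u$ that is $O(K)$ and supported on $|u|\ge y$ has norm

$$O\big(Ke^{-y^2/(4\varsigma^2)}\big)=O\big(Ke^{-8Ky^2}\big).$$

This covers $D^c$, $D-S_0^*d(t-u)$ and their first $t$-derivatives. When $|t|>5$ it also covers $S_0^*d(t-u)$ and its derivative.

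For $|t|\le5$, use $(e_l\varphi)'=-\sqrt{l+1}\,e_{l+1}\varphi/\varsigma$. It gives $\int|(e_l\varphi)^{(j)}|\le(16K)^j$ for $l<K$ and $j\le K$. Integrating the trigonometric factor by parts $K$ times and applying (8), we find

$$\Big|\int d^{(i)}(t-u)e_l(u)\varphi(u)\,du\Big|\lesssim(18K/\omega)^K\le e^{-8K},\qquad i=0,1,$$

provided $b\ge18e^8$. Since $Ky^2\ge10|t|$, these bounds together give

$$\|\Pi\partial_t^iD(t,\cdot)\|_\varphi+\|\Pi\partial_t^iD^c(t,\cdot)\|_\varphi\lesssim Ke^{-7K-10|t|},\qquad i=0,1.\tag{20}$$

**(iii) Exact matching.** We construct $R(t,u)$, smooth in $t$ and zero for $|u|>1$, such that for every $t$,

$$\Pi R=\Pi D,\qquad\Pi\{\lambda_0(t-\cdot)R\}=\Pi D^c,\qquad|R|+|\partial_tR|\le e^{-2K-9|t|}.\tag{21}$$

Mehler's formula states that $\sum_l2^{-l}e_l(u)^2=(2/\sqrt3)\exp\{u^2/(3\varsigma^2)\}$. Hence any polynomial $Q$ of degree below $K$ satisfies

$$Q(u)^2\le2^K\exp\{u^2/(3\varsigma^2)\}\|Q\|_\varphi^2.$$

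Let $\zeta(u)=\min\{1,(4-|u|/(\varsigma\sqrt K))_+\}$. It is supported in $[-1,1]$, has a bounded derivative, and equals one for $|u|\le3\varsigma\sqrt K$. The preceding inequality shows that $|u|>3\varsigma\sqrt K$ contributes at most $\sqrt3\,2^Ke^{-3K/2}\|Q\|_\varphi^2$ to $\|Q\|_\varphi^2$. It follows that

$$\int\zeta Q^2\varphi\ge\tfrac12\|Q\|_\varphi^2,\qquad\sup_u|\zeta Q|\le e^{4K}\|Q\|_\varphi.\tag{22}$$

Put $\varrho=L(t-u)/L(t)$ and

$$w=\lambda_0(t-u)/L(t)=\varrho\{1+\tfrac12\cos\omega(t-u)\}.$$

For $|u|\le1$, we have $e^{-1}\le\varrho\le e$ and $|\partial_u\varrho|\le e$. For polynomials $Q_1,Q_2$ of degree below $K$,

$$\begin{aligned}(Q_1+wQ_2)^2={}&(Q_1+\varrho Q_2)^2+\tfrac18\varrho^2Q_2^2\\&+(Q_1+\varrho Q_2)\varrho Q_2\cos\omega(t-u)+\tfrac18\varrho^2Q_2^2\cos2\omega(t-u).\end{aligned}$$

Integrate against $\zeta\varphi$. By (22), the first line contributes at least an absolute constant times $\|Q_1\|_\varphi^2+\|Q_2\|_\varphi^2$. For the second line, integrate by parts once, using

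$$\max\{\|Q'\|_\varphi,\ \|(Q\varphi)'/\varphi\|_\varphi\}\le(\sqrt K/\varsigma)\|Q\|_\varphi\le12K\|Q\|_\varphi.$$

Its contribution is $O(1/b)(\|Q_1\|_\varphi^2+\|Q_2\|_\varphi^2)$, again with an absolute constant.

For large $b$, the matrix $\Gamma(t)$ of the form $\int\zeta(Q_1+wQ_2)^2\varphi$ in the Hermite basis therefore has an inverse of bounded operator norm. Also $\|\Gamma'(t)\|_{\rm op}\lesssim K$, because $|\partial_tw|\lesssim K$. Identifying polynomials with their coefficient vectors, solve

$$\Gamma(t)(Q_1,Q_2)=\big(\Pi D,\ \Pi D^c/L(t)\big)$$

and put $R=\zeta(Q_1+wQ_2)$. These equations are the two identities in (21). Both $1/L$ and its derivative are $O(e^{|t|})$. Thus (20) and (22) give $|R|+|\partial_tR|\lesssim K^2e^{-3K-9|t|}$, which proves (21). For irregular $z$, set $R=0$.

**(iv) The two models.** Choose a smooth function $\chi_0$ that is zero on $[-1/4,1/4]$ and one outside $(-1/2,1/2)$. Put $\chi=\chi_0\{t/m(z)\}$ and

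$$S_0=S_0^*+\frac{\chi R}{G_0(t-u)},\qquad S_1=S_1^*-\frac{(1-\chi)R}{G_1(t-u)}.$$

The corrections and their $t$-derivatives are $O(e^{-K-8|t|})$. The logistic density $f^*=-\partial_tS_0^*$ is at least $ce^{-2|t|}$, and $N'(t-\bar u)=0$ unless $t\in[-5,-1]$. By (19), for small $c_0$ and large $K_0$,

$$f^*/2\le f_j:=-\partial_tS_j\le2f^*,\qquad j=0,1.\tag{23}$$

The limits of $S_j$ at $-\infty$ and $+\infty$ are one and zero, so each $S_j$ is a survival function. Moreover, $S_0=S_0^*$ near zero and $S_1=S_1^*$ near $m(z)$. The medians are therefore unchanged.

In model $j$, let $\log T$ have conditional survival function $S_j(\cdot\mid z,\xi'z)$, and let $\eta$ be independent with survival function $G_j$. By (23) and $g_j\asymp L(1-L)$, Conditions 1–4 hold whenever $\|\xi\|\le K^{-1/2}$, provided $B$ is large in terms of $(A,q)$. Let $\mathcal P_j$ consist of these models with $\xi_1=0$ and $\|\xi\|\le K^{-1/2}$. This proves assertions (i) and (ii) of the theorem.

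Where $(1-\chi)R\ne0$, we have $t-u>-2$, so $\lambda_1(t-u)=\lambda_0(t-u)$. Consequently, with $G_j$, $g_j$ and $\lambda_0$ evaluated at $t-u$,

$$S_1G_1-S_0G_0=D-R,\qquad S_1g_1-S_0g_0=D^c-\lambda_0R.$$

Let $\ell(t,\delta\mid z,u)$ be the difference between the two conditional densities of $(Y,\delta)$. Then

$$\ell(t,0)=D^c-\lambda_0R,\qquad\ell(t,1)=-\partial_t(D-R)-\ell(t,0).$$

Both conditional densities are bounded, so $|\ell|\lesssim I(|t|\le|u|+4)+e^{-9|t|}$. For regular $z$, it follows from this and (21) that

$$\Pi\ell(t,\delta\mid z,\cdot)=0,\qquad\sum_\delta\int\|\ell(t,\delta\mid z,\cdot)\|_\varphi\,dt\lesssim1.\tag{24}$$

**(v) Indistinguishability.** Draw one $\xi$ from the prior, and change the subjects from model 0 to model 1 one at a time. To bound the total variation distance caused by changing subject $i$, reveal all the indices $U_l$ with $l\ne i$. This can only increase the distance. Given these indices and all the covariates, the other outcomes carry no further information about $\xi$.

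Given the covariates, the indices are jointly normal. Let $\mathsf P$ be the projection onto the span of $\{Z_{l,-1}:l\ne i\}$. The multiple correlation of $U_i$ with the other indices is

$$\kappa=\|\mathsf PZ_{i,-1}\|/\|Z_{i,-1}\|.$$

The conditional expectations of the variables $e_l(U_i)$, given the other indices, are orthogonal and have norms $\kappa^l$. By (24), the distance caused by this change is at most a constant times

$$E\{\kappa^KI(Z_i\text{ regular})\}+e^{-cp}.$$

Let $\mathsf g$ be an independent standard normal vector. Conditionally on $\mathsf P$, whose rank is less than $n$,

$$E\exp\frac{\|\mathsf PZ_{i,-1}\|^2}{4A^2}=E\exp\frac{\mathsf g'\mathsf PZ_{i,-1}}{\sqrt2A}\le E\exp\frac{\|\mathsf{Pg}\|^2}4\le e^n.$$

So $\|\mathsf PZ_{i,-1}\|^2/(4A^2)$ is stochastically smaller than $n$ plus a standard exponential variable. Since $K\le n$, this gives $E\|\mathsf PZ_{i,-1}\|^{2K}\le(8A^2n)^K$. A regular $Z_i$ has $\|Z_{i,-1}\|^2\ge(p-1)/2$. Hence

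$$E\{\kappa^KI(Z_i\text{ regular})\}\le\Big(\frac{16A^2n}{p-1}\Big)^{K/2}\le\Big(\frac np\Big)^{K/4}\le n^{-2}.$$

Here we used $p/n\ge\log n$ and $K\ge8/r_n$.

Summing over subjects shows that the two mixture laws have total variation distance $O(1/n)$. The prior probability of $\|\xi\|>K^{-1/2}$ is $P\{\chi^2_{p-1}>64(p-1)\}=o(1)$. Conditioning the prior on the complementary event gives mixtures over $\mathcal P_0$ and $\mathcal P_1$ whose distance is $o(1)$. This proves assertion (iii). ∎

### Proof of Theorem 3

(i) Take $k=\lfloor(n/\log p)^{1/2}\rfloor$. If $k<k_0$, use the zero estimator. Otherwise run Steps 3 and 4 with $\bar U=V=0$, no smoothing, and ordinary sample means. There are $p^{O(1)}$ means of bounded variables. By Hoeffding's inequality, all their errors are $O(1/k)$ with probability at least $1-n^{-1/2}$.

Part (iii) of the proof of Theorem 1 now gives $|\hat G-G|\lesssim1/k$ on $(-\infty,2M+4]$. Thus (18) holds with $P_*=P$, and part (v) gives the result.

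(ii) Take $k$ as in Section 3, again using the zero estimator if $k<k_0$. Run Steps 1, 2 and 4, with $a\equiv1$ and $\hat G\equiv1$. On the success event of Step 1,

$$\|\check\xi\|_\infty\le k^{-3}+O(k^{-4})<k^{-2}.$$

Hence $J$ is empty, and (12) gives $\|v\|\ge\rho/4$. By (13) and (17), $E_*U\ge c\sqrt k$. Condition 3 and Hoeffding's lemma then give

$$P_*(\log C\le M)\lesssim E_*e^{-U}\lesssim e^{-c\sqrt k}.$$

Combining this with the first bound in (14) and $k\le\log n$, we obtain, throughout the net,

$$\Big\|\hat\Psi(\theta)/\bar w-E_*\big[X\{F_\varepsilon(\Delta'X\mid Z)-\tfrac12\}\big]\Big\|_\infty\lesssim e^{-c\sqrt k}.$$

As in part (v) of the proof of Theorem 1, the expectation has maximum norm of order $\|\Delta\|$. The minimizer therefore has error $O(e^{-c\sqrt k}+1/n)$. Since $k\asymp1/r_n$, the result follows. ∎
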